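# Polynomial-Time Inference of Timed Automata with a Fixed Number of Clocks, up to Clock Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known bounds for inferring timed automata with several clocks grow with the value of the greatest constant $K$, and are therefore exponential in the size of the automaton. We show that this cost can be avoided for behavior that survives a small clock drift. For every fixed $k$, we infer any deterministic timed automaton with at most $k$ simultaneously active clocks in time polynomial in the number of locations, $\log K$, $1/\delta$, and the size of the counterexamples. The algorithm is told neither $K$ nor the resets. It outputs a nondeterministic timed automaton whose language is contained in that of the target, and contains every accepted word whose run is unchanged when the clocks are fast or slow by a fraction $\delta$. Positive counterexamples must be robust in this sense. If all counterexamples are robust and no guard compares a clock with $0$, the algorithm also tolerates polynomially small adversarial errors in the timing of its queries. Finally, for fixed $k$, random examples and membership queries suffice for polynomial-time approximate inference under any distribution. This holds for most clock rates in general, and without any assumption on drift for timed decision trees.

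## 1 Introduction

Automata learning builds a model of a component by experimenting with it. In Angluin's setting [Ang87], a learner asks whether chosen words are accepted, proposes hypotheses, and receives counterexamples. For finite automata this takes polynomial time. Timed automata [AD94] pose two further difficulties. Their clock resets cannot be observed, and their constants are written in binary, so that a small automaton can have a huge region graph.

Grinchtein and Jonsson [GJ] introduced timed decision trees in order to infer event-recording automata [AFH99] without building the region graph. Their algorithm needs to know the greatest constant $K$, assumes exact control over timing, and has an exponential query bound. They ask how to proceed when $K$ is unknown, when polynomially many queries suffice for two clocks, and how to merge the nodes of a tree when resets are hidden.

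In this paper we answer these questions for behavior that tolerates clock drift. Call a word *$\delta$-robust* if the automaton takes the same edges on it when all its clocks run at any common rate between $1-\delta$ and $1+\delta$. Fix a bound $k$ on the number of simultaneously active clocks. We prove the following for deterministic timed automata with hidden resets.

- Suppose that positive counterexamples are $\delta$-robust. Then we can infer a timed automaton that accepts all accepted $\delta$-robust words and no rejected word. The time is polynomial in the number of locations, $\log K$, $1/\delta$, and the size of the counterexamples. The guarantee covers words of every length, and $K$ need not be known (Theorem 6.1).
- Suppose that all counterexamples are $\delta$-robust and that no guard compares a clock with $0$. Then we can classify all $\delta$-robust words correctly, even if an adversary perturbs every delay in every query by a polynomially small amount (Theorem 6.4).
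- From random examples and membership queries, we obtain small error under any fixed distribution in polynomial time, for all but a small fraction of the clock rates in a given interval (Theorem 7.2).
- For timed decision trees the same holds at the exact clock rate, with equality guards allowed. The number of queries is then independent of the constants (Theorem 7.3).

These are not results on exact identification. In particular, a robust run never passes a guard $x=c$ with $c>0$. Our hypotheses are nondeterministic, and the degrees of the polynomials depend on $k$. A deterministic automaton no larger than the target can be extracted with polynomially many queries, but we prove no polynomial time bound for that step (Corollary 6.2).

The main idea is to compare two prefixes only after retiming them so that their clock values agree. A location of the hypothesis is a prefix of a counterexample, together with a guess of where the clocks were last reset and a rule for retiming it. A robust prefix can be stretched by a small factor without changing its run. It therefore represents a whole range of clock values, and the number of ranges per clock grows only logarithmically in $K$.

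**Related Work** Event-recording automata can be inferred with a number of queries polynomial in the region graph [GJL10]. Majumdar et al. [MMR24] obtain automata with fewest locations by solving an NP-hard separation problem. One-clock automata are treated in [ACZ+20, XAZ22, DGS26], and machines with timers in [BGP+24]. Waga [Wag23] and Teng et al. [TZA24] infer general deterministic timed automata. Their algorithms are exact and produce deterministic models, but have exponential worst-case bounds. We know of no earlier algorithm for all deterministic two-clock automata whose running time is polynomial when constants are written in binary. Verwer et al. [VdWW11] show that two clocks can force exponentially long distinguishing words. This is why our bounds, like Angluin's, count the length of counterexamples.

Several ingredients are known. Adding all candidate transitions and deleting refuted ones is the method of Yokomori [Yok94] for untimed automata. It rests on Shapiro's contradiction backtracing [Sha83], and is related to the counterexample analysis of [RS93]. Xu et al. [XAZ22] align two words under a guess of the last reset of a single clock. Robustness and drift were studied in [GHJ97, Pur00], and rounding to a relative precision is familiar from approximation schemes [IK75]. Our contribution is the two retiming constructions and the bounds that they yield.

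**Structure of Paper** Section 2 fixes notation and Section 3 describes the queries. Section 4 introduces template graphs, which Section 5 builds from counterexamples. Section 6 gives the algorithm and its analysis. Section 7 treats random examples and timed decision trees. Section 8 contains an example, and Section 9 lists open problems.

## 2 Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a sequence $w=(a_1,d_1)\dots(a_m,d_m)$ of symbols and *delays* $d_i\geq 0$. Its *positions* are $0,\dots,m$. Position $p$ has time-stamp $t_p=d_1+\dots+d_p$ and *age* $t_m-t_p$. We write $w_{\leq i}$ and $w_{>i}$ for the parts up to and after position $i$, and $\lambda$ for the empty word. The word $\rho w$ is obtained by multiplying all delays by $\rho$. A *duration* of $w$ is a sum of consecutive delays. Words given to or produced by an algorithm have rational delays.

A *clock guard* is a conjunction of conditions $x\sim c$ with ${\sim}\in\{<,\leq,\geq,>\}$. A *clock constraint* may also contain conditions $x-y\sim c$.

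**Definition 2.1** *A deterministic timed automaton (DTA) has finitely many locations, clocks and edges, a start location, and a set of accepting locations. An edge has a source, a symbol, a clock guard, a set of clocks to reset, and a target. For each location and symbol, the guards of the outgoing edges partition the clock valuations.* □

Runs and acceptance are defined as usual [AD94]. All clocks count as reset at position $0$, so every clock value tested on a run is a duration of the word. A clock is *active* at a location if some path from that location tests it before resetting it [DY96].

Throughout, $\mathcal A$ is a DTA with $n$ locations and language $L$, and at most $k\geq1$ clocks are active at each location. Its constants lie in $\{0\}\cup[1,K]$, where $K\geq1$, and need not be integers. We let $\kappa\geq1$ bound the number of distinct constants. The automaton $\mathcal A_\rho$ is obtained by dividing all constants by $\rho$. It models $\mathcal A$ with clocks that run at rate $\rho$, and accepts $w$ iff $\rho w\in L$.

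Two configurations are *equivalent* if they have the same location, and each active clock either has the same value in both or exceeds $K$ in both. Equivalent configurations accept the same continuations.

**Definition 2.2** *A word $w$ is $\delta$-robust if $\mathcal A$ takes the same sequence of edges on $\rho w$ for all $\rho\in[1-\delta,1+\delta]$. We write $L_\delta$ for the set of $\delta$-robust words in $L$.* □

We assume that $1/\delta$ is an integer greater than $1$.

## 3 Overview of the Inference Algorithm

The *Learner* knows $\Sigma$, $k$ and $\delta$. It may put two kinds of queries to a *Teacher*.

- A *membership query* asks whether a timed word is in $L$.
- A *$\delta$-equivalence query* presents a timed automaton $\mathcal H$. The answer is *yes* if $L_\delta\subseteq\mathcal L(\mathcal H)\subseteq L$. Otherwise it is an arbitrary *positive counterexample* in $L_\delta\setminus\mathcal L(\mathcal H)$ or *negative counterexample* in $\mathcal L(\mathcal H)\setminus L$.

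Positive counterexamples supply locations, which the Learner joins by all possible edges. Each negative counterexample is used to remove one edge, or to make one location nonaccepting. We will show that the edges corresponding to correct guesses of the resets are never removed, and that few positive counterexamples can occur before these edges accept all of $L_\delta$. The Learner never has to find out which guesses were correct.

We write $\ell$ for the greatest length of a counterexample, and $B$ for the greatest number of bits in one of its delays.

## 4 Template Graphs

In this section, we define the hypotheses and show how negative counterexamples are processed.

**Definition 4.1** *A template $q$ of arity $r\leq k$ consists of a set $D_q\subseteq(\mathbb R^{\geq0})^r$, given by a clock constraint, and a function $W_q$ from $D_q$ to timed words. The root is the template of arity $0$ with value $\lambda$.*

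*A template graph is a finite set of templates that contains the root, together with flags on some templates and a set of edges $(q,a,g,\pi,q')$. If $q$ and $q'$ have arities $r$ and $r'$, then $g$ is a clock constraint on $r+1$ variables, and $\pi$ selects a subsequence of length $r'$ from a sequence of length $r+1$.* □

Intuitively, the argument $\gamma$ of a template lists the ages of $r$ positions of the input read so far, and $W_q(\gamma)$ is a word that is meant to behave like this input.

A configuration is a pair $(q,\gamma)$ with $\gamma\in D_q$. To read $(a,d)$, form the vector
$$y=(\gamma_1+d,\dots,\gamma_r+d,\,d).$$
An edge $(q,a,g,\pi,q')$ is *enabled* if $y\models g$ and $\pi(y)\in D_{q'}$. It then leads to $(q',\pi(y))$. A word is accepted if some run from the root ends at a flagged template.

A template graph is a nondeterministic timed automaton with $k+1$ clocks and with clock constraints on its edges. The clocks hold the components of $y$, and the location records which clock holds which component. An edge keeps at most $k$ clocks and resets another one to measure the next delay. Each component of $\gamma$ is the age of an earlier position of the input. Hence, for fixed $k$, dynamic programming finds an accepting run, if there is one, in polynomial time.

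We refer to edges and flags together as *elements*.

**Definition 4.2** *The flag on $q$ is valid if $W_q(\gamma)\in L$ for all $\gamma\in D_q$. An edge is valid if, whenever it leads from $(q,\gamma)$ to $(q',\gamma')$ on input $(a,d)$, every timed word $v$ satisfies*
$$W_{q'}(\gamma')\,v\in L\quad\Longrightarrow\quad W_q(\gamma)\,(a,d)\,v\in L .\qquad\square$$

**Lemma 4.3** *Given an accepting run on a word $w\notin L$ of length $m$, an invalid element can be found with at most $m+1$ membership queries.*

**Proof.** Let the run be $(q_0,\gamma^0),\dots,(q_m,\gamma^m)$. Query the words
$$z_i=W_{q_i}(\gamma^i)\,w_{>i},\qquad 0\leq i\leq m. \tag{1}$$
We have $z_0=w\notin L$. If $z_m\notin L$, the flag on $q_m$ is invalid. Otherwise there is an $i$ with $z_{i-1}\notin L$ and $z_i\in L$, and the $i$th edge is invalid. □

## 5 Constructing Templates from Counterexamples

In this section, we build a template graph from a set of words, and determine which words it accepts by means of valid elements.

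### 5.1 Stretching a Prefix

Put $\theta=\delta/(2k+4)$. Partition $\mathbb R^{\geq0}$ into the *cells*
$$\{0\},\qquad(0,\theta],\qquad\bigl(\theta(1+\theta)^j,\ \theta(1+\theta)^{j+1}\bigr]\quad(j\in\mathbb N).$$
The number $C$ of cells that meet $[0,2K]$ satisfies
$$C\leq3+\log_{1+\theta}(2K/\theta)=O\bigl(\theta^{-1}\log(K/\theta)\bigr).$$

**Definition 5.1** *A stretch of a word is obtained by choosing at most $k+1$ disjoint blocks of consecutive delays and multiplying each block by a positive factor, so that the sum of each block stays in its cell.* □

**Lemma 5.2** *Let $u$ be a prefix of a $\delta$-robust word, and let $u'$ be a stretch of $u$. Then $\mathcal A$ takes the same edges on $u'$ as on $u$. A clock that exceeds $2K$ after $u$ exceeds $K$ after $u'$.*

**Proof.** Let $s$ be a duration of $u$, and $s'$ the corresponding duration of $u'$. Then $s=0$ iff $s'=0$. A block whose sum exceeds $\theta$ is multiplied by a factor within $\theta$ of $1$. Any other block contributes at most $\theta$ to each of $s$ and $s'$. Therefore
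$$|s'-s|\leq\theta(s+k+1)\leq\tfrac{\delta}{2}\max(s,1). \tag{2}$$

We proceed by induction along the run. If the earlier edges agree, a tested clock has corresponding values $s$ and $s'$ on the two words. Consider a conjunct that compares this clock with $c$, in the guard passed on $u$. If $c=0$, its truth value is unchanged. Let $c\geq1$.

- If the conjunct is an upper bound, robustness gives $(1+\delta)s\leq c$. Hence $s'\leq c/(1+\delta)+\delta c/2<c$.
- If it is a lower bound, robustness gives $(1-\delta)s\geq c$. Hence $s'\geq(1-\delta/2)s>c$.

So the guard holds on $u'$, and by determinism the same edge is taken. Finally, if $s>2K$, then (2) gives $s'\geq(1-\delta/2)s>K$. □

Let $u$ have length $m$. Choose $r\leq k$ positions $p_1<\dots<p_r<m$, called *anchors*, and put $p_{r+1}=m$. The numbers $t_{p_{j+1}}-t_{p_j}$ are the *gaps*. These data define a template $q$ as follows, where $\gamma_{r+1}=0$.

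- $D_q$ consists of all $\gamma$ such that each $\gamma_j-\gamma_{j+1}$ lies in the cell of the $j$th gap.
- $W_q(\gamma)$ is obtained from $u$ by scaling the delays between $p_j$ and $p_{j+1}$ uniformly, so that their sum is $\gamma_j-\gamma_{j+1}$. Blocks with sum $0$ are unchanged.

Thus $W_q(\gamma)$ is a stretch of $u$ in which anchor $p_j$ has age exactly $\gamma_j$.

For a finite set $S$ of words, let $\mathcal G(S)$ consist of the root and the templates of all prefixes of words in $S$, with all choices of anchors. Every template is flagged. Any two templates, possibly equal, are joined by edges with every symbol, every selection, and every guard of one of the forms
$$\text{“}d\text{ lies in }I\text{”},\qquad\text{“}d\text{ lies in }I\text{ or in a higher cell”}.$$
Here $I$ ranges over the cells up to that of the largest delay in $S$. The graph $\mathcal G(S)$ grows with $S$, and its construction does not use $K$.

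### 5.2 Correct Guesses

The following notions are used only in the analysis. Let $u$ lead $\mathcal A$ to location $l$. A clock that is active at $l$ is *fresh* if it was reset at the last position of $u$, and *old* if its value exceeds $2K$. The positions of the last resets of the remaining active clocks are the *true anchors* of $u$.

**Definition 5.3** *The type of $u$ consists of the location $l$, the cells of the gaps determined by its true anchors, and the status of each active clock: fresh, old, or reset at the $j$th true anchor. The class of a delay is its cell if the delay is at most $2K$, and is "long" otherwise. The features of a word are the types of its prefixes and the classes of its delays.* □

Gaps determined by true anchors are at most $2K$. So the total number of features is at most
$$F=n(k+2)^kC^k+C+1. \tag{3}$$

**Lemma 5.4** *Let $w\in L_\delta$. If every feature of $w$ is a feature of some word in $S\cap L_\delta$, then $\mathcal G(S)$ has an accepting run on $w$ that uses only valid elements.*

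**Proof.** Let $w=(a_1,d_1)\dots(a_m,d_m)$. Let $q_0$ be the root. For $i\geq1$, choose a prefix of a word in $S\cap L_\delta$ that has the type of $w_{\leq i}$, and let $q_i$ be its template with the true anchors.

For $\gamma\in D_{q_i}$, say that a word *realizes* $(i,\gamma)$ if it leads to the same location as $w_{\leq i}$ and the active clocks have the following values, according to their status in $w_{\leq i}$:

- fresh clocks are $0$;
- old clocks exceed $K$;
- a clock reset at the $j$th true anchor has value $\gamma_j$.

All words that realize $(i,\gamma)$ lead to equivalent configurations. By Lemma 5.2, $W_{q_i}(\gamma)$ realizes $(i,\gamma)$. In particular, the flag on $q_m$ is valid.

We next choose the edges. A clock that is active after step $i$, and is not reset in that step, was also active before it. Hence each true anchor of $w_{\leq i}$ is a true anchor of $w_{\leq i-1}$ or is the position $i-1$. Let $\pi_i$ be the corresponding selection. If $d_i\leq2K$, let $g_i$ require the delay to lie in the cell of $d_i$. Otherwise let $g_i$ require it to lie in the cell of $2K$ or higher. In both cases the guard is available, since the class of $d_i$ occurs in $S$. The edges
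$$e_i=(q_{i-1},a_i,g_i,\pi_i,q_i)$$
form a run on $w$, in which the argument of $q_i$ lists the ages of the true anchors of $w_{\leq i}$.

It remains to show that $e_i$ is valid. Suppose that it leads from $(q_{i-1},\gamma)$ to $(q_i,\gamma')$ on input $(a_i,d)$. Scale the blocks of $w_{\leq i-1}$ determined by its true anchors so that these anchors get the ages $\gamma$, and call the result $u$. This is a stretch with at most $k$ blocks, so $u$ realizes $(i-1,\gamma)$. We claim that $u(a_i,d)$ realizes $(i,\gamma')$.

- If $d_i\leq2K$, then $u(a_i,d)$ is a stretch of $w_{\leq i}$, with the last delay as one more block. The true anchors of $w_{\leq i}$ have ages $\gamma'$ in it, and Lemma 5.2 gives the claim.
- If $d_i>2K$, then $d\geq2K/(1+\theta)>K$. All clocks exceed $K$ when the last symbol is read, both in $w_{\leq i}$ and in $u(a_i,d)$, so the same edge is taken. The word $w_{\leq i}$ has no true anchors, and all clocks that are not reset still exceed $K$.

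Since $u$ and $W_{q_{i-1}}(\gamma)$ lead to equivalent configurations, so do $W_{q_{i-1}}(\gamma)(a_i,d)$ and $W_{q_i}(\gamma')$. These two words therefore have the same accepted continuations. □

Note that the proof matches clock values exactly. No rounding error accumulates along the run, so $\theta$ does not depend on the length of $w$.

## 6 The Overall Algorithm

Algorithm 1 combines the two preceding sections. The set $S$ holds the positive counterexamples, and $R$ holds the elements that have been removed.

**Algorithm 1** Inference up to clock drift

```
1  S ← ∅;  R ← ∅
2  loop
3      H ← G(S) without the elements in R
4      ask a δ-equivalence query for H
5      if the answer is yes, return H
6      if the answer is a positive counterexample w, add w to S
7      if the answer is a negative counterexample w
8          find an accepting run of H on w
9          add to R the invalid element given by Lemma 4.3
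```

### 6.1 Termination and Complexity

**Theorem 6.1** *Fix $k$. Let $\mathcal A$ be a DTA with $n$ locations, at most $k$ active clocks per location, and constants in $\{0\}\cup[1,K]$. Using membership and $\delta$-equivalence queries, and knowing neither $n$ nor $K$, Algorithm 1 returns a nondeterministic timed automaton $\mathcal H$ with $k+1$ clocks such that*
$$L_\delta\subseteq\mathcal L(\mathcal H)\subseteq L .$$
*It receives at most $F=O\bigl(n\,(\delta^{-1}\log(K/\delta))^k\bigr)$ positive counterexamples. Its running time, and hence the total number of queries, is polynomial in $n$, $|\Sigma|$, $\log K$, $1/\delta$, $\ell$ and $B$.*

**Proof.** By Lemma 4.3, no valid element is ever removed. By Lemma 5.4, each positive counterexample therefore has a feature that no earlier one has. So there are at most $F$ of them.

A word of length at most $\ell$ contributes at most $(\ell+1)^{k+1}$ templates. Thus the number of templates is at most
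$$Q=1+F(\ell+1)^{k+1}.$$
The number of cells used in guards is $C'=O(\theta^{-1}(B+\log\theta^{-1}))$. Hence at most
$$Q+2^{k+2}\,|\Sigma|\,C'Q^2$$
elements are ever created. This number depends only on the positive counterexamples. Each negative counterexample removes an element for good, so the algorithm terminates, and the number of $\delta$-equivalence queries is polynomial.

All cell boundaries that occur have polynomially many bits. The same holds for the words (1), each of which is obtained from two counterexamples by at most $k$ scalings. Accepting runs are found as in Section 4. So each round takes polynomial time. □

Exchanging accepting and nonaccepting locations does not change which words are robust. This gives a deterministic model.

**Corollary 6.2** *In the setting of Theorem 6.1, let $\mathcal A$ have integer constants, and let the Teacher answer $\delta$-equivalence queries for both $L$ and its complement. With polynomially many queries, one can compute a DTA that is no larger than $\mathcal A$ and agrees with $\mathcal A$ on all $\delta$-robust words.*

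**Proof.** Apply Theorem 6.1 to $L$ and to its complement, obtaining $\mathcal H^+$ and $\mathcal H^-$. Enumerate DTAs with integer constants by description length, until one accepts all words of $\mathcal H^+$ and no word of $\mathcal H^-$. Both conditions are emptiness problems for timed automata, and hence decidable [AD94]. The automaton $\mathcal A$ itself satisfies them. Every $\delta$-robust word is accepted by $\mathcal H^+$ or by $\mathcal H^-$, so the result classifies it correctly. □

**Remark 6.3** Inclusion in a nondeterministic timed automaton is undecidable in general [AD94]. Section 7 therefore shows how to replace equivalence queries by sampling.

For event-recording targets the difficulty can be avoided, since each true anchor is the latest reset of some clock $x_a$. Let the locations of the hypothesis guess such a clock for each anchor and for the last position. Block a run if that clock is reset while its anchor is kept. The runs of Lemma 5.4 survive. The hypothesis now uses only event-recording clocks, so it can be determinized [AFH99]. □

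### 6.2 Imprecise Membership Queries

A membership query has *imprecision* $\eta$ if, before it is answered, an adversary may replace each delay $d$ by any $d'\geq0$ with $|d'-d|\leq\eta(d+1)$. The Learner does not see the changes, and they may differ from one query to the next.

The words (1) need not be robust, so a single imprecise answer could remove an edge that we need. We prevent this by repeating the queries at many speeds.

**Theorem 6.4** *Fix $k$, and let $\mathcal A$ be as in Theorem 6.1, with all constants in $[1,K]$. Suppose that the Learner also knows $\kappa$, and that the Teacher returns a $\delta$-robust word on which the hypothesis errs whenever there is one. Suppose that membership queries have imprecision*
$$\eta\leq\frac{\delta}{300\,\kappa\,(\ell+1)^4}.$$
*Then a nondeterministic timed automaton that agrees with $\mathcal A$ on all $\delta$-robust words can be inferred in time polynomial in $n$, $|\Sigma|$, $\kappa$, $\log K$, $1/\delta$, $\ell$ and $B$.*

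**Proof.** Let $\rho\in[1-\delta/4,1]$. The constants of $\mathcal A_\rho$ lie in $[1,2K]$. A word that is $\delta$-robust for $\mathcal A$ is $\delta/2$-robust for $\mathcal A_\rho$, and takes the same edges there.

Apply Section 5 with $\delta/2$ and $2K$ in place of $\delta$ and $K$. For words in $L_\delta$, the features and the elements chosen in the proof of Lemma 5.4 do not depend on $\rho$. Call these elements *proper*. They are valid for all $\mathcal A_\rho$ at once. The proof of Theorem 6.1 applies if line 9 always removes an element that is not proper.

Put $h=\ell+1$, where $\ell$ is the greatest length seen so far, and let $J=8\kappa h^3$. Consider the rates
$$\rho_j=1-\frac{j\delta}{4J},\qquad 0\leq j<J.$$
Let $z$ be one of the words (1). It has length at most $2\ell$. Call a rate $\rho$ *bad* for $z$ if some duration $s$ of $z$ and some constant $c$ of $\mathcal A$ satisfy
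$$|\rho s-c|\leq\eta(\rho s+2\ell). \tag{4}$$
If $\rho$ is not bad, the adversary cannot change any comparison of a duration of $\rho z$ with a constant. The query for $\rho z$ is then answered correctly.

Fix $s$ and $c$. Since $c\geq1$, inequality (4) implies $\rho s\leq2c$. This gives $|\rho s-c|\leq2\eta hc$, and hence $s\geq c/2$. Two rates that satisfy (4) thus differ by at most $8\eta h<\delta/(4J)$, so at most one $\rho_j$ does. As $z$ has at most $2h^2$ durations, at most $2\kappa h^2$ of the rates are bad for $z$.

For each $j$, query $\rho_jz_0,\dots,\rho_jz_m$. If the first answer is negative, the rule in the proof of Lemma 4.3 selects either a step of the run or its final flag. Count this as one vote for that choice.

Since $z_0$ is rejected and $\delta$-robust, at least $J-2\kappa h^2\geq6\kappa h^3$ votes are cast. There are at most $h$ choices, so one of them gets at least $6\kappa h^2$ votes. If the element of a choice is proper, a vote for it requires a wrong answer on one of at most two particular words $z_i$. Such a choice gets at most $4\kappa h^2$ votes. We may therefore remove the element of a choice with the most votes. □

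## 7 Inference from Random Examples

In this section, equivalence queries are replaced by independent examples from an unknown distribution $\mathcal D$. The examples have length at most $\ell\geq1$ and delays of at most $B$ bits. Membership queries are exact. The *error* of a hypothesis is the probability under $\mathcal D$ that it disagrees with the target. As is usual in this model, the Learner is given upper bounds on the size parameters.

### 7.1 Sampling

Let $\varphi_1,\dots,\varphi_N$ map timed words to $\mathbb R\cup\{\infty\}$. A set $S$ *dominates* $w$ if, for every $j$ with $\varphi_j(w)<\infty$, some $v\in S$ has $\varphi_j(v)\leq\varphi_j(w)$. The next lemma uses the standard argument for learning rectangles [BEHW89].

**Lemma 7.1** *Let $L'\subseteq L$, and let all $\varphi_j$ be infinite outside $L'$. Suppose that from any finite $S\subseteq L$ one can build, in polynomial time, a template graph whose templates can be evaluated in polynomial time, and whose valid elements accept all words of $L'$ that $S$ dominates. Then a hypothesis with error at most $2\varepsilon+\mathcal D(L\setminus L')$ can be found with probability at least $1-2\beta$, in time polynomial also in $N$, $1/\varepsilon$ and $\log(1/\beta)$.*

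**Proof.** Draw $\lceil(N/\varepsilon)\ln(N/\beta)\rceil$ examples, and let $S$ consist of the accepted ones. Let $b_j\in\mathbb R\cup\{\infty\}$ be least with $\mathcal D(\varphi_j\leq b_j)\geq\varepsilon/N$. Then $\mathcal D(\varphi_j<b_j)\leq\varepsilon/N$.

With probability at least $1-\beta$, the sample meets each of the sets $\{\varphi_j\leq b_j\}$. In that case, any word that is not dominated has $\varphi_j<b_j$ for some $j$. Such words have total probability at most $\varepsilon$.

Build the graph, and let it have $E$ elements. Now repeatedly draw $\lceil\varepsilon^{-1}\ln((E+1)/\beta)\rceil$ fresh examples. If the graph accepts one of them that is not in $L$, remove an element by Lemma 4.3. Otherwise stop.

There are at most $E+1$ rounds. The probability of stopping while the wrongly accepted words have probability above $\varepsilon$ is thus at most $\beta$. Valid elements are never removed, so all dominated words of $L'$ remain accepted. □

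### 7.2 Automata with a Perturbed Clock Rate

**Theorem 7.2** *Fix $k$. Let $\mathcal A$ be as in Theorem 6.1, let $\mathcal D$ be any distribution as above, and let $0<\alpha\leq1/2$. Let $\rho$ be chosen uniformly from $[1-\alpha,1]$ after $\mathcal D$ is fixed, and hidden from the Learner. From examples and membership queries for $\mathcal A_\rho$, one can infer a nondeterministic timed automaton with error at most $\varepsilon$, with probability at least $1-\beta$ over $\rho$ and the examples. The time is polynomial in $n$, $|\Sigma|$, $\kappa$, $\log K$, $\ell$, $B$, $1/\alpha$, $1/\varepsilon$ and $1/\beta$.*

**Proof.** If $w$ is not $\delta$-robust for $\mathcal A_\rho$, then
$$(1-\delta)\rho s\leq c\leq(1+\delta)\rho s$$
for some duration $s$ of $w$ and some constant $c>0$ of $\mathcal A$. For fixed $s$ and $c$, the rates $\rho\leq1$ with this property lie in an interval of length at most $2\delta$. So each word is nonrobust with probability at most $2\delta\kappa\ell^2/\alpha$.

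Choose $1/\delta=\lceil18\kappa\ell^2/(\alpha\varepsilon\beta)\rceil$. By Markov's inequality, with probability at least $1-\beta/3$ the nonrobust words have probability at most $\varepsilon/3$ under $\mathcal D$.

For each feature of Definition 5.3, taken for $\mathcal A_\rho$ with the bound $2K$, define a function that is $0$ on the accepted robust words with this feature and $\infty$ elsewhere. By Lemma 5.4, we can apply Lemma 7.1 with $\varepsilon/3$ and $\beta/3$. □

### 7.3 Timed Decision Trees

Without robustness, a single word may not be stretchable at all. In a tree, however, many examples follow the same path, and we can interpolate between them.

Call an edge of $\mathcal A$ *total* if it resets all clocks that are active at its target. Cut each accepting run after every total edge. A *segment* is a nonempty prefix of one of the resulting sequences of edges. It is *closed* if it ends with a total edge, and *open* otherwise.

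A timed decision tree [GJ], completed by a rejecting sink, is a DTA with at most $|\Sigma|$ clocks and at most one segment per node. More generally, the number of segments is polynomial whenever the edges that are not total form a forest.

**Theorem 7.3** *Fix $k$. Let $\mathcal A$ be a DTA with at most $k$ active clocks per location and at most $M$ segments, and let $\mathcal D$ be any distribution as above. From examples and membership queries, one can infer a nondeterministic timed automaton with error at most $\varepsilon$, with probability at least $1-\beta$. The numbers of examples and queries are polynomial in $M$, $|\Sigma|$, $\ell$, $1/\varepsilon$ and $\log(1/\beta)$, and do not depend on the constants of $\mathcal A$. The time is polynomial in these quantities and $B$.*

**Proof.** *Interpolation.* A factor of length $j$ of a timed word has a vector of time-stamps $\tau=(\tau_0,\dots,\tau_j)$. The vectors that follow a given segment form a set defined by strict and nonstrict bounds on differences. Such a set is closed under adding a constant to all coordinates, and under coordinatewise minimum and maximum.

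Let $P\subseteq\{0,\dots,j\}$, and let a vector $\tau^{pp'}$ be given for all $p,p'\in P$. Suppose that $x\in\mathbb R^P$ satisfies
$$x_{p'}-x_p\ \geq\ \tau^{pp'}_{p'}-\tau^{pp'}_p\qquad\text{for all }p,p'\in P. \tag{5}$$
Define
$$\hat x_i=\max_{p\in P}\ \min_{p'\in P}\ \bigl(\tau^{pp'}_i-\tau^{pp'}_p+x_p\bigr),\qquad0\leq i\leq j. \tag{6}$$
This is a form of lattice interpolation [BP75]. For $i\in P$ we have $\hat x_i=x_i$. Indeed, each minimum is at most $x_i$, by (5) with $p'=i$, and the minimum for $p=i$ equals $x_i$. If all $\tau^{pp'}$ follow the same segment, then so does $\hat x$.

*The graph.* Given $S$, include the root, and each prefix of a word in $S$ as a template of arity $0$. Include also a template for each choice of

- a prefix $u$ of a word in $S$;
- a length $1\leq j\leq\ell$ and anchors $p_1<\dots<p_r<j$ with $r\leq k$, giving $P=\{p_1,\dots,p_r,j\}$;
- vectors $\tau^{pp'}$ of factors of words in $S$, all with the same $j$ symbols.

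For an argument $\gamma$, put $x_{p_i}=-\gamma_i$ and $x_j=0$. The domain of the template is given by (5). Its value is $u$ followed by the $j$ symbols with delays $\hat x_i-\hat x_{i-1}$. These delays are nonnegative, since (6) preserves nondecreasing vectors.

Flag all templates, and join them by edges with all symbols and all selections. A guard puts a lower bound on the difference of each ordered pair among $y_1,\dots,y_{r+1},0$. We include every guard whose bounds are signed differences of time-stamps within words of $S$. The graph has $|\Sigma|\,((|S|+1)(\ell+1))^{O(k^2)}$ elements.

*Valid elements.* For a segment $\sigma$ of length at most $\ell$, positions $p,p'$ of $\sigma$, and $w\in L$, let $\varphi_{\sigma,p,p'}(w)$ be the least value of $\tau_{p'}-\tau_p$ over the occurrences of $\sigma$ as a segment in the run on $w$. The value is $\infty$ if there is no occurrence or if $w\notin L$. There are at most $M(\ell+1)^2$ such functions. Let $w\in L$ be dominated by $S$.

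To each segment $\sigma$ of $w$ we assign a template $q_\sigma$.

- If $\sigma$ is closed, take a prefix from $S$ that ends with an occurrence of $\sigma$, with arity $0$.
- If $\sigma$ is open, let $u$ be a prefix after which $\sigma$ occurs in $S$. As anchors take the positions before the end of $\sigma$ at which the clocks active at its end were last reset. Position $0$ of $\sigma$ counts as a reset. For $\tau^{pp'}$ take an occurrence of $\sigma$ in $S$ that minimizes $\tau_{p'}-\tau_p$.

By the interpolation property, $W_{q_\sigma}(\gamma)$ leads to the last location of $\sigma$. Each active clock has the value that $\gamma$ gives to its anchor, or is $0$ if it was just reset.

Let $\sigma_i$ be the segment that ends at step $i$ of $w$. Consider the path from the root through $q_{\sigma_1},q_{\sigma_2},\dots$, with the selections dictated by the resets. At step $i$, each difference constrained by a guard corresponds to a difference $\tau_{p'}-\tau_p$ within $\sigma_i$. Choose as its lower bound the least value over the occurrences of $\sigma_i$ in $S$. Since $S$ dominates $w$, these guards and the conditions (5) hold along $w$. So the path is an accepting run.

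Each conjunct in the guard of the last edge of $\sigma_i$ is a strict or nonstrict lower bound on one of these differences. It holds for the minimizing occurrence, and hence whenever our guard holds. So whenever our edge leads from $(q,\gamma)$ to $(q',\gamma')$ on $(a,d)$, the automaton $\mathcal A$ takes the last edge of $\sigma_i$ at the end of $W_q(\gamma)(a,d)$. It then reaches a configuration equivalent to that of $W_{q'}(\gamma')$. Thus all edges of the run are valid. The final flag is valid because $w\in L$.

The theorem now follows from Lemma 7.1 with $L'=L$, $\varepsilon/2$ and $\beta/2$. □

## 8 Example

Let $\mathcal A$ accept a nonempty sequence of $a$'s followed by one $b$, provided that the $b$ comes less than $1000$ time units after the *first* $a$. One clock suffices. Let $\delta=1/10$, and suppose that the Learner receives the positive counterexample
$$w=(a,5)(a,300)(b,450).$$
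Let $q_1,q_2,q_3$ be the templates of its three nonempty prefixes without anchors. Let $q_2^*$ be the template of $(a,5)(a,300)$ with an anchor at position $1$, so that $W_{q_2^*}(\gamma)=(a,5)(a,\gamma)$.

The hypothesis wrongly accepts
$$w'=(a,5)(a,300)(a,300)(b,450)$$
along $q_1,q_2,q_2,q_3$. For this run, (1) gives $z_2=w'\notin L$ and $z_3=w\in L$. So the Learner removes the loop that was taken at $q_2$, the template that has forgotten the clock.

By contrast, every loop at $q_2^*$ that reads $a$ and keeps the anchor is valid, since $(a,5)(a,\gamma)(a,d)$ and $(a,5)(a,\gamma+d)$ lead to the same configuration. Such loops can absorb arbitrarily many short delays.

Here $\theta=1/60$, and about $710$ cells meet $[0,2K]$. If the constant $1000$ is replaced by $10^9$, this number grows only to about $1550$.

## 9 Conclusion

For a fixed number of active clocks, the robust behavior of any deterministic timed automaton can be inferred in time polynomial in its binary size, in $1/\delta$, and in the size of the counterexamples. Neither the resets nor the greatest constant have to be known. The method never compares guards that mention different clocks, which was the obstacle noted in [GJ]. It retimes concrete words until their clock values agree, and compares them by membership queries.

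Three questions remain open. The first is whether polynomial time can be achieved with deterministic hypotheses. The second is whether Theorem 7.3 has an exact counterpart that is polynomial in $\log K$. Interpolation does not reach beyond the clock values seen so far, and an adversarial Teacher can enlarge their range very slowly. The third is whether timed decision trees can be inferred in polynomial time when the number of active clocks is unbounded.

## References

[ACZ+20] J. An, M. Chen, B. Zhan, N. Zhan, and M. Zhang. Learning one-clock timed automata. In *Proc. TACAS*, 2020. arXiv:1910.10680.

[AD94] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science*, 126:183–235, 1994.

[AFH99] R. Alur, L. Fix, and T. Henzinger. Event-clock automata: A determinizable class of timed automata. *Theoretical Computer Science*, 211:253–273, 1999.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

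[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[BGP+24] V. Bruyère, B. Garhewal, G. A. Pérez, G. Staquet, and F. Vaandrager. Active learning of Mealy machines with timers. arXiv:2403.02019, 2024.

[BP75] K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

[DGS26] K. Doveri, P. Ganty, and B. Srivathsan. A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026.

[DY96] C. Daws and S. Yovine. Reducing the number of clock variables of timed automata. In *Proc. RTSS*, 1996.

[GHJ97] V. Gupta, T. Henzinger, and R. Jagadeesan. Robust timed automata. In *Proc. HART*, 1997.

[GJ] O. Grinchtein and B. Jonsson. Inference of event-recording automata using timed decision trees. Uppsala University. A version with P. Pettersson appeared in *Proc. CONCUR*, 2006.

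[GJL10] O. Grinchtein, B. Jonsson, and M. Leucker. Learning of event-recording automata. *Theoretical Computer Science*, 411:4029–4054, 2010.

[IK75] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

[MMR24] A. Majumdar, S. Mukherjee, and J.-F. Raskin. Greybox learning of languages recognizable by event-recording automata. In *Proc. ATVA*, 2024. arXiv:2408.12551.

[Pur00] A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems*, 10:87–113, 2000.

[RS93] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[Sha83] E. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

[TZA24] Y. Teng, M. Zhang, and J. An. Learning deterministic multi-clock timed automata. arXiv:2404.07823, 2024.

[VdWW11] S. Verwer, M. de Weerdt, and C. Witteveen. The efficiency of identifying timed automata and the power of clocks. *Information and Computation*, 209:606–625, 2011.

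[Wag23] M. Waga. Active learning of deterministic timed automata with Myhill-Nerode style characterization. In *Proc. CAV*, 2023. arXiv:2305.17742.

[XAZ22] R. Xu, J. An, and B. Zhan. Active learning of one-clock timed automata using constraint solving. In *Proc. ATVA*, 2022. arXiv:2208.00412.

[Yok94] T. Yokomori. Learning non-deterministic finite automata from queries and counterexamples. In *Machine Intelligence 13*. Oxford University Press, 1994.
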